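# An Equivalence Theorem for Mixed Markov Fields on Random Triangulations, and Its Exceptions in Dimension 4k − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mixed Markov Fields that have no static graph: the address variables assemble the sites into a triangulation of a given closed connected PL manifold of dimension $n$. A field is a positive weight on all such triangulations, with intensities at the vertices, that ignores the names of the vertices. It is Markov if inserting a vertex or changing an intensity multiplies the weight by a local factor, and Gibbs if it is a product of local factors. In both cases the range must be independent of the size of the triangulation. We prove that the two properties are equivalent for unoriented triangulations in every dimension. For oriented triangulations they are equivalent if and only if $n\not\equiv 3 \pmod 4$. In the remaining dimensions we find all Markov fields. Each is a Gibbs field times a Chern–Simons factor, indexed by a unique combination of Pontryagin numbers that vanishes on the mapping tori of the manifold.

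## 1 Introduction

A Markov Random Field can be specified either by its local characteristics or by its potentials, and the Hammersley–Clifford theorem says that for positive fields the choice is immaterial. The theorem assumes that the graph is known. Often the graph is part of what has to be inferred. For such problems MUMFORD (1996) proposed address variables, whose values are vertices and which create edges when they are assigned. FRIDMAN (1999, 2003) proved equivalence theorems for the resulting Mixed Markov Fields.

In FRIDMAN (1999) the dynamic links rest on a static image plane. Templates interact when they point to neighboring pixels, and any set of them can be withdrawn by setting their addresses to nil. Möbius inversion over such withdrawals produces the potentials.

Consider instead a prior for an adaptive mesh on a surface or in a volume. Here there are no pixels, and the links between the templates *are* the domain. It still makes sense to require that inserting one template change the probability by a locally computable factor. But templates can no longer be withdrawn at will. A vertex of degree four on a surface may have been inserted on either of two edges, while no vertex of the icosahedron can have been inserted on an edge at all. There is no lattice of subconfigurations over which to invert.

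We ask whether local characteristics still come from local potentials when the whole graph is dynamic in this way. The answer depends on the dimension modulo four.

## 2 The Definition of a Mesh Field

Fix a closed connected piecewise linear (PL) manifold $M$ of dimension $n\ge1$. A *mesh* is a finite simplicial complex PL homeomorphic to $M$. Its $n$-simplices are called facets. The model has the following components:

- a finite set $A$ of templates;
- for each $a\in A$, an address variable $i_a$ which is either nil or a list of facets containing $a$, each facet being a set of $n+1$ templates. The addresses are admissible if they are the lists of facets at the vertices of a mesh $K$;
- for each vertex $v$ of $K$, an intensity $x_v$ in a fixed finite set.

There are two settings. In the *unoriented* setting $M$ is arbitrary. In the *oriented* setting $M$ is oriented, the lists record the orientations of the facets, and all homeomorphisms and isomorphisms are required to preserve orientation.

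A *mesh field* is a weight $P(K,x)>0$, defined on meshes of all sizes, that depends only on the isomorphism class of $(K,x)$. For each $A$ large enough to carry a mesh, normalizing $P$ gives a probability distribution on admissible configurations. Ratios of probabilities do not depend on $A$.

For a simplex $\sigma\in K$ and $r\geq1$, let $N_r(\sigma)$ be the subcomplex generated by the facets that have a vertex at graph distance at most $r-1$ from $\sigma$. The *$r$-view* of $\sigma$ is the isomorphism class of $(N_r(\sigma),\sigma)$ with its intensities. For example, the 1-view of a vertex is its star.

The stellar subdivision $K_\sigma$ replaces the closed star $\operatorname{st}\sigma=\sigma*\operatorname{lk}\sigma$ by $z*\partial\sigma*\operatorname{lk}\sigma$, where $z$ is a new vertex and $*$ is the join. For an edge $e$, passing from $K$ to $K_e$ places a previously nil template $z$ in the middle of $e$.

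We call $P$ *Markov of range $r$* if

- for each vertex $v$, the ratio $P(K,x')/P(K,x)$, where $x'$ differs from $x$ only at $v$, is a function only of $x'_v$ and the $r$-view of $v$;
- for each edge $e$, the ratio $P(K_e,(x,x_z))/P(K,x)$ is a function only of $x_z$ and the $r$-view of $e$.

These correspond to the two conditions in Theorem 3.1 of FRIDMAN (1999). We call $P$ *Gibbs of range $R$* if there are a constant $Z$ and a positive function $V$ such that

$$P(K,x)=\frac1Z\prod_{v\in K}V(R\text{-view of }v).$$

"Markov" and "Gibbs" alone mean that some finite range works. One range must serve for meshes of all sizes; otherwise both properties would be vacuous.

## 3 An Equivalence Theorem

The two theorems of this section show that

1. Markov and Gibbs mesh fields are the same, except in the oriented setting in dimensions $3,7,11,\dots$, and
2. in those dimensions the equivalence fails on every oriented $M$, by a finite-dimensional space that we identify.

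Several related results are known. BADDELEY and MØLLER (1989) extended the theorem of RIPLEY and KELLY (1977) to neighbor relations that vary with a point pattern, such as the Delaunay relation. There the graph is a function of points in a fixed space, and any subset of the points can be deleted. GREEN and THOMAS (2018) factorize laws of random decomposable graphs under a different Markov property. CHANDGOTIA and MEYEROVITCH (2016) studied the quotient of Markov by Gibbs specifications on a fixed lattice, and showed that hard constraints can make it nonzero.

The closest work comes from geometry. For natural variational equations in a smooth Riemannian metric, ANDERSON (1984) showed that Chern–Simons terms are the only obstruction to a natural Lagrangian. His theorem suggested the form of ours. Our exceptional factors are built from the local formulas for Pontryagin numbers of LEVITT and ROURKE (1978) and GAIFULLIN (2004). Gaifullin classified these formulas, and observed that they change locally under bistellar moves on spheres. To our knowledge, it is new that they are not Gibbs of any range, and that *every* Markov mesh field is Gibbs once they are removed.

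Let $\mathcal P$ be the space of real linear combinations of Pontryagin numbers of closed oriented $(n+1)$-manifolds. It is zero unless $n+1=4k$, and then its dimension is the number of partitions of $k$. For oriented $M$, let $\mathcal P(M)$ consist of those $p\in\mathcal P$ that vanish on the mapping torus of every orientation-preserving PL homeomorphism of $M$.

**Theorem 3.1** *Suppose that the setting is unoriented, or that $n\not\equiv3\pmod4$. A mesh field is Markov if and only if it is Gibbs. More precisely,*

- *a Gibbs field of range $R$ is Markov of range $2R$;*
- *a Markov field of range $r$ is Gibbs of range $r+2$.*

**Theorem 3.2** *Suppose that the setting is oriented and $n=4k-1$. There are real functions $\eta_p$ on isomorphism classes of meshes, depending linearly on $p\in\mathcal P(M)$, such that a mesh field is Markov if and only if*

$$P(K,x)=\frac1Z\,e^{-\eta_p(K)}\prod_{v\in K}V(R\text{-view of }v)$$

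*for some $p\in\mathcal P(M)$ and some $R$, $V$, $Z$. Moreover,*

- *$p$ is determined by $P$, and $P$ is Gibbs if and only if $p=0$;*
- *if $P$ is Markov of range $r$, one can take $R=r+2$.*

The signature is a nonzero element of $\mathcal P$ when $n=4k-1$. It vanishes on every mapping torus, by Novikov additivity. Hence:

**Corollary 3.3** *In the oriented setting, all Markov mesh fields on $M$ are Gibbs if and only if $n\not\equiv3\pmod4$.*

On a 3-manifold there is exactly one exceptional parameter. On $S^{4k-1}$ we have $\mathcal P(M)=\mathcal P$, so there is one for each partition of $k$. Both theorems are proved in the Appendix.

## 4 Examples of Mesh Fields

### 4.1 Adaptive Surface Meshes

Let $M$ be a closed connected surface. Suppose a sampler inserts vertices on edges, undoes such insertions, and changes intensities. Suppose that the rates of each move and of its inverse are positive functions of the $r$-view of the edge or vertex concerned and of the new intensity. If the sampler satisfies detailed balance with respect to a mesh field $P$, then $P$ is Markov of range $r$.

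By Theorem 3.1, $P$ is a product of potentials of range $r+2$. Thus no choice of local reversible rules yields a prior that potentials could not have given, even if the rules distinguish left from right.

### 4.2 A Mesh and Its Mirror Image

Let $M=S^3$, with constant intensities. The exception can be seen on an explicit pair of meshes.

Let $X$ be the 9-vertex complex projective plane of KÜHNEL and BANCHOFF (1983), oriented to have signature 1. Its automorphisms act transitively on the vertices, and they preserve orientation because the signature is nonzero. So all nine vertex links are the same oriented 3-sphere $B$, which has eight vertices. Let $B_m$ be the $m$-th barycentric subdivision of $B$, and let $-B_m$ be its mirror image.

Equations (1) and (7) of the Appendix, applied to $X$, show that every Gibbs field of range $R$ satisfies

$$P(B_m)=P(-B_m)$$

once $m$ is large in terms of $R$ alone. Now take $P=e^{-\theta\eta_p}$, with $p$ the signature. This field is Markov of range 2, and Lemma A.6 and equation (8) give

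$$\frac{P(B_m)}{P(-B_m)}=e^{-2\theta/9}\qquad\text{for every }m.$$

For $\theta\neq0$, the local characteristics therefore distinguish two meshes that no potentials of range $R$ can distinguish.

## 5 Conclusion

The equivalence of Markov and Gibbs descriptions survives when the address variables build the domain itself, with one family of exceptions. The exceptions require an orientation and occur exactly in dimensions $4k-1$. In particular, potentials suffice for surfaces, while for oriented volumes they miss one parameter. We have assumed a closed manifold, positive weights on all its triangulations, and finite range. Boundaries, degree constraints and interactions of infinite range are not treated.

## Appendix

We first show that the cost of a subdivision is a sum of local terms. This lets us replace an energy by its value on a very fine subdivision, where the Markov property sees only one star of the original mesh at a time. Energies of that restricted kind can be classified on spheres, and the answer carried back to $M$. Intensities are absent until A.6.

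### A.1 Notation and Quoted Results

Spheres and balls are combinatorial, and $\{\emptyset\}$ is the sphere of dimension $-1$. Functions on spheres are functions of the isomorphism class. We write $\operatorname{sd}$ for barycentric subdivision, $\Sigma L=S^0*L$ for suspension, and $-K$ for $K$ with reversed orientation.

The link of a vertex $v$ is oriented so that $(v_1,\dots,v_d)$ is positive when $(v,v_1,\dots,v_d)$ is. For a function $g$ on $(d-1)$-spheres and a closed combinatorial $d$-manifold $K$, put

$$\delta g(K)=\sum_{v\in K}g(\operatorname{lk}v).$$

The even and odd parts of $g$ are $g^\pm(L)=\frac12\big(g(L)\pm g(-L)\big)$. An odd function vanishes on *symmetric* spheres, meaning those with an orientation-reversing automorphism. Suspensions are symmetric, as are all joins with the boundary of a simplex of positive dimension. The link of $w$ in $\operatorname{lk}v$ is the opposite of the link of $v$ in $\operatorname{lk}w$. So on any closed oriented manifold

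$$\delta\delta g=0\qquad\text{for odd }g.\tag{1}$$

We use elementary PL topology (ROURKE and SANDERSON 1972), including the disc theorem and the Alexander trick, and two further results.

**(N)** *A combinatorial ball can be transformed into the cone on its boundary by stellar subdivisions at simplices not in the boundary, and by inverses of such subdivisions.* This is Newman's theorem; see LICKORISH (1999), Theorems 3.6 and 4.5.

**(G)** *Call an odd function $f$ on oriented $n$-spheres a cocycle if $\delta f=0$ on all $(n+1)$-spheres. For each cocycle $f$ there is $p\in\mathcal P$ with $\delta f(X)=p(X)$ for all closed oriented combinatorial $(n+1)$-manifolds $X$. Every $p\in\mathcal P$ occurs, and $p=0$ if and only if $f=\delta g$ with $g$ odd.* See GAIFULLIN (2004), Theorems 2.1 and 2.2 of the arXiv version, and GAIFULLIN (2008), §3. The result is stated there over $\mathbf Q$, and extends to $\mathbf R$ by universal coefficients. We fix cocycles $f_p$ depending linearly on $p$.

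In place of Möbius inversion we use the value of SHAPLEY (1953), in the integral form of OWEN (1972). Let $F$ be a function on the subsets of a finite set $E$, and let $B_t$ contain each element of $E$ independently with probability $t$. Differentiating $\mathbf E F(B_t)$ gives

$$F(E)-F(\emptyset)=\sum_{\alpha\in E}\int_0^1\mathbf E\big[F(B_t\cup\{\alpha\})-F(B_t\setminus\{\alpha\})\big]\,dt.\tag{2}$$

A *marked mesh* is a mesh with a PL homeomorphism onto $M$, taken up to isomorphism and isotopy. Markings pass along subdivisions and their inverses. By the Alexander trick, altering the homeomorphism inside a ball does not change the marking. Markings serve only to bring in the mapping tori.

Let $H$ be a real function on the marked meshes of one or several $n$-manifolds, and put $\Delta H(K,\sigma)=H(K_\sigma)-H(K)$. We call $H$ *local of range $r$* if, for edges $e$, $\Delta H(K,e)$ is one and the same function of the $r$-view of $e$ on all these manifolds. We call $H$ Gibbs on $M$ if $e^{-H}$ is Gibbs there. A Gibbs $H$ does not depend on the marking.

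A sum of functions of the $R$-views of the vertices is local of range $2R$. Indeed, subdividing $e$ affects only the terms of the new vertex and of vertices within distance $R$ of $e$, and $N_{2R}(e)$ determines those terms.

### A.2 The Cost of a Subdivision

Let $U$ be a subdivision of $T$. The *carrier* of a simplex of $U$ is the smallest simplex of $T$ containing it. The *picture* of $\sigma\in T$ is the isomorphism class of the following data: the pair $(N_r(\sigma),\sigma)$, the part of $U$ lying in $N_r(\sigma)$, and the carrier map on that part.

**Lemma A.1** *If $H$ is local of range $r$, then*

$$H(U)-H(T)=\sum_{\sigma\in T}\Phi(\sigma;T,U),$$

*where $\Phi(\sigma;T,U)$ depends only on the picture of $\sigma$, and is a linear combination of differences of values of $H$ on the manifold $|T|$. In particular, $H\circ\operatorname{sd}^m-H$ is Gibbs of range $r+1$ for every $m$.*

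*Proof.* Suppose a mesh $Y$ has an inclusion-preserving carrier map to the nonempty simplices of $T$, and $\rho\in Y$ is carried by a face of $\sigma$. By induction on $j$, if a vertex of $Y$ is at distance $j$ from $\rho$, then all vertices of its carrier are within distance $j$ of $\sigma$. Hence

$(\ast)$ the $r$-view of $\rho$ is determined by the part of $Y$ carried by $N_r(\sigma)$.

We first check that $\Delta H(K,\sigma)$ is a function of the $r$-view of $\sigma$ for every simplex. Let $\dim\sigma\geq2$, write $\sigma=a*\tau$ with $a$ a vertex, and let $y$ be the new vertex of $K_\tau$. Comparing facets gives $(K_\sigma)_\tau=(K_\tau)_{ay}$. Therefore

$$\Delta H(K,\sigma)=\Delta H(K,\tau)+\Delta H(K_\tau,ay)-\Delta H(K_\sigma,\tau),$$

and the claim follows from $(\ast)$ by induction on $\dim\sigma$.

Next we use the filtration in LICKORISH (1999), Lemma 4.4. For $1\le d\le n$ and a set $B$ of $d$-simplices of $T$, define a subdivision $U_{d,B}$ of $T$ as follows. Each simplex in $B$, and each simplex of dimension above $d$, is subdivided as the cone on its already subdivided boundary. The other simplices are subdivided as in $U$. Then

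$$U_{n,\emptyset}=U,\qquad U_{d,\mathrm{all}}=U_{d-1,\emptyset}\ \ (d\geq2),\qquad U_{1,\mathrm{all}}=\operatorname{sd}T.$$

Let $\sigma\notin B$ be a $d$-simplex. Put $Y=U_{d,B}$, and let $X$ be the ball $U|_\sigma$. The simplices of $Y$ that contain an interior simplex of $X$ generate the ball $X*D$, where $D$ is the sphere of chains of simplices of $T$ strictly containing $\sigma$. Let $Y^\circ$ consist of the simplices of $Y$ that contain no interior simplex of $X$.

Take a sequence $X=X_0,\dots,X_l$ as in (N), and put $Y_j=Y^\circ\cup(X_j*D)$. Every simplex of $Y$ with all its vertices in $X$ lies in $X$, because $\sigma$ is convex. So no interior simplex of $X_j$ belongs to $Y^\circ$, and its link in $Y_j$ is its link in $X_j$ joined with $D$. Consecutive $Y_j$ therefore differ by a stellar move. The last one is $U_{d,B\cup\{\sigma\}}$. It has the right marking, since nothing has changed outside a ball.

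Give the interior simplices of $X_j$ the carrier $\sigma$, and give a join with a nonempty chain in $D$ the top element of that chain as carrier. By $(\ast)$, the change of $H$ under each move is determined over $N_r(\sigma)$. The sequence $X_j$ can be transported by any isomorphism of pictures. Hence $H(U_{d,B\cup\{\sigma\}})-H(U_{d,B})$ depends only on the picture of $\sigma$ together with $B\cap N_r(\sigma)$.

Apply (2) to $B\mapsto H(U_{d,B})$ and sum over $d$. This writes $H(\operatorname{sd}T)-H(U)$ as a sum of terms of the required kind. Subtracting it from the same formula for $U=T$ proves the first assertion.

For the second, take $U=\operatorname{sd}^mT$ and share each term equally among the vertices $v$ of $\sigma$, noting that $N_r(\sigma)\subset N_{r+1}(v)$. ∎

The proof also recovers the classical fact that, in any positive dimension, two marked meshes of one manifold are joined by edge subdivisions and their inverses. So a function with $\Delta H(K,e)=0$ for all $K$ and $e$ is constant on each manifold.

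### A.3 Reduction to Stars

**Lemma A.2** *Let $H$ be local of range $r$. For $m$ large in terms of $n$ and $r$, the function $H'=H\circ\operatorname{sd}^m$ satisfies*

$$\Delta H'(K,e)=c(\operatorname{lk}e)+\sum_{w\in\operatorname{lk}e}h(\operatorname{lk}w,e).\tag{3}$$

*The sum is over vertices. Here $c$ is a function on unoriented $(n-2)$-spheres, and $h$ is a function on $(n-1)$-spheres with a distinguished edge, oriented if the setting is.*

*Proof.* Realize $K$ by barycentric coordinates $(\xi_v)$, with the supremum norm. Put $\varepsilon=1/(10(n+1)^2)$. Let $e=ab$, and let $z$ be the new vertex of $K_e$.

*Step 1: two triangulations of $|K|$.* Parametrize the path $azb$ by $t\in[0,2]$ and the edge $ab$ by $s\in[0,1]$. Map the path onto the edge by $s=t$ for $t\le\frac13$, by $s=t-1$ for $t\ge\frac53$, and linearly in between. Join this map with the identity of $\operatorname{lk}e$, and extend it by the identity. The result is a PL homeomorphism $\psi:|K_e|\to|K|$, whose definition is symmetric in $a$ and $b$.

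Put $T=\operatorname{sd}^mK$ and $T'=\psi(\operatorname{sd}^mK_e)$. On $\{\xi_a>\frac23\}$ the map $\psi^{-1}$ agrees with the simplicial isomorphism of the stars of $a$ that renames $b$ as $z$. The same holds with $a$ and $b$ exchanged. Hence $T$ and $T'$ have the same simplices inside each of the three open sets

$$\{\xi_a>\tfrac23\},\qquad\{\xi_b>\tfrac23\},\qquad|K|\setminus|\operatorname{st}e|.\tag{4}$$

The map $\psi$ is linear on the simplices $\gamma$ obtained by subdividing $K_e$ at $t=\frac13$ and $t=\frac53$. The convex cells $\alpha\cap\psi(\beta\cap\gamma)$, for $\alpha\in T$ and $\beta\in\operatorname{sd}^mK_e$, form a cell complex. Its barycentric subdivision $U$ subdivides both $T$ and $T'$. By Lemma A.1,

$$\Delta H'(K,e)=\sum_{\sigma\in T}\Phi(\sigma;T,U)-\sum_{\sigma\in T'}\Phi(\sigma;T',U).\tag{5}$$

The restrictions of $T$, $T'$ and $U$ to a simplex $\tau\in K$ are canonically determined by $\tau$ and $\tau\cap e$.

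*Step 2: cancellation.* Simplices of $\operatorname{sd}^m$ have diameter at most $(n/(n+1))^m$. On each simplex, $\psi$ is Lipschitz with a constant depending only on $n$. So for large $m$ every $N_r(\sigma)$, in $T$ or in $T'$, has diameter less than $\varepsilon$.

Let $q=q(\sigma)$ be the barycenter of $\sigma$, transported by $\psi$ in the case of $T'$. Let $O(\sigma)\supset N_r(\sigma)$ be the open $\varepsilon$-ball about $q$ in $|K|$. Call $\sigma$ *near* if $O(\sigma)$ meets

$$\Gamma=\{\xi\in|\operatorname{st}e|:\ \xi_a\le\tfrac34,\ \xi_b\le\tfrac34\}.$$

If $\sigma$ is not near, then $O(\sigma)$ lies in one of the sets (4), since $2\varepsilon<\frac1{12}$. Such a $\sigma$ belongs to both $T$ and $T'$, with the same barycenter and picture. Its two terms in (5) cancel.

*Step 3: grouping.* For near $\sigma$, let $J(\sigma)$ be the set of vertices $w\notin e$ of $K$ with $q_w\ge\varepsilon$. If $w\in J(\sigma)$, then $O(\sigma)$ lies in the open star $\{\xi_w>0\}$. That star then meets $\Gamma$, so $w\in\operatorname{lk}e$.

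If $J(\sigma)$ is empty, then $q_a+q_b>1-(n+1)\varepsilon$, while $q_a,q_b<\frac34+\varepsilon$. Hence $q_a,q_b>\frac14-(n+2)\varepsilon>\varepsilon$, and $O(\sigma)$ lies in the open star of $e$.

Share the term of $\sigma$ equally among the members of $J(\sigma)$, or give it to $e$ if $J(\sigma)$ is empty. The picture of $\sigma$, its nearness and the set $J(\sigma)$ can all be read off in the star of any recipient. So the total received by $w$ depends only on $(\operatorname{lk}w,e)$. The total received by $e$ depends only on $(\operatorname{st}e,e)$. It does not depend on the orientation, because exchanging $a$ and $b$ reverses the orientation of $\operatorname{st}e$ and preserves the construction. ∎

Every $(n-1)$-sphere $L$ occurs as a vertex link in some mesh of $M$: take the connected sum of a mesh with $\Sigma L$ along a facet that avoids one pole. Using $\Sigma^2\Lambda$, every $(n-2)$-sphere $\Lambda$ likewise occurs as an edge link. So $h$ and $c$ are defined everywhere, and can be computed on any one of the manifolds. Note that any function satisfying (3) is local of range 2.

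**Lemma A.3** *Let $H$ be local of range $r$ on two manifolds $M$ and $M'$. If $H$ is constant on $M'$, it is Gibbs of range $r+1$ on $M$. If $H$ is Gibbs on $M'$, it is Gibbs on $M$.*

*Proof.* If $H$ is constant on $M'$, then $\Phi$ vanishes on all pictures that occur in $M'$. So $h=c=0$, and $H'$ is constant on $M$. Lemma A.1 gives the first claim. For the second, extend the summand of $H$ on $M'$ by zero to all other views, subtract the resulting sum on both manifolds, and apply the first claim. ∎

### A.4 Classification on Spheres

**Lemma A.4** *Suppose a function $F$ on oriented $n$-spheres satisfies (3). Then*

$$F=\mathrm{const}+\delta g+f_p$$

*for some $g$ and some $p\in\mathcal P$. If $h$ does not depend on orientation, one can take $g$ even and $p=0$.*

*Proof. The odd part.* Since $c$ ignores orientation,

$$\Delta F^-(K,e)=\sum_{w\in\operatorname{lk}e}h^-(\operatorname{lk}w,e).$$

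Subdividing an edge $e$ changes the isomorphism types of links only at the vertices of $\operatorname{lk}e$, and creates one vertex with link $\Sigma\operatorname{lk}e$. So for any function $G$ on spheres,

$$\Delta(\delta G)(Q,e)=G(\Sigma\operatorname{lk}e)+\sum_{v\in\operatorname{lk}e}\Delta G(\operatorname{lk}v,e).\tag{6}$$

Take $G=F^-$ and let $Q$ be an $(n+1)$-sphere. The first term vanishes. The rest is a sum of values of $h^-$ over ordered pairs $(v,w)$ of adjacent vertices of $\operatorname{lk}e$, in which $(v,w)$ cancels $(w,v)$. Thus $\delta F^-$ is constant on spheres. It vanishes on the boundary of a simplex, so $F^-$ is a cocycle. By (G), $F^-=f_p+\delta g_0$.

If $h$ ignores orientation, then $F^-$ is constant and odd, hence zero.

*The even part.* From here on spheres are unoriented. We begin with a solvability statement:

$(\ast\ast)$ for any function $G$ on $d$-spheres, $d\ge0$, there is a function $g$ on $(d-1)$-spheres with $\delta g=G$ on all suspensions.

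To see this, write a $(d-1)$-sphere as $L=\Sigma^jL_0$ with $j=j(L)\le d$ maximal. In $\Sigma L$, the $2j+2$ suspension vertices have link $L$. Every other vertex $w$ has link $\Sigma^{j+1}\operatorname{lk}_{L_0}w$, whose value of $j$ is larger. So the equations $\delta g(\Sigma L)=G(\Sigma L)$ can be solved by descending induction on $j(L)$.

Choose $g_1$ so that $F_1=F^+-\delta g_1$ vanishes on suspensions. By (6), $F_1$ satisfies (3) with some orientation-free $c_1$ and $h_1$. We claim that $\Delta F_1(K,e)$ depends only on $\operatorname{lk}e$.

For $n=1$ this is immediate. For $n\geq2$, apply (3) to $K=\Sigma L$ with $e\in L$. Both $K$ and $K_e=\Sigma(L_e)$ are suspensions, so with $\Lambda=\operatorname{lk}_Le$,

$$\sum_{w\in\Sigma\Lambda}h_1(\operatorname{lk}_{\Sigma L}w,e)=-c_1(\Sigma\Lambda).$$

Given $c_1$, this system determines $h_1$. Indeed, write $L=\Sigma^jL_0$ with $e\in L_0$ and $j$ maximal. The left side is $(2j+2)h_1(L,e)$ plus terms with larger $j$.

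On the other hand, $(\ast\ast)$ gives a function $u$ on $(n-3)$-spheres with $\delta u=-c_1$ on suspensions, and $(L,e)\mapsto u(\operatorname{lk}_Le)$ solves the system. It therefore equals $h_1$. Hence $\Delta F_1(K,e)=c_2(\operatorname{lk}e)$ with $c_2=c_1+\delta u$, as claimed.

Now consider the quantity of CHARNEY and DAVIS (1995),

$$\kappa(K)=\sum_{\sigma\in K}\left(-\tfrac12\right)^{|\sigma|},$$

where $|\sigma|$ is the number of vertices and the empty simplex is included. It is multiplicative under joins and $\kappa(S^0)=0$, so it vanishes on suspensions. For each $\rho\in\operatorname{lk}e$, subdividing $e=ab$ removes $ab\rho$ and adds $z\rho$, $az\rho$ and $bz\rho$. Thus

$$\Delta\kappa(K,e)=-\tfrac14\kappa(\operatorname{lk}e).$$

We show by induction on $n\geq-1$ that any $F_1$ which vanishes on suspensions, and has increments of the form $c_2(\operatorname{lk}e)$, is a multiple of $\kappa$. For $n=-1$ there is one sphere, and $\kappa=1$ on it. For $n=0$ the only sphere is a suspension.

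For $n\ge1$, let $C_l$ be the cycle of length $l$. Subdividing an edge of $C_4$ in the suspension $C_4*\Lambda$ gives

$$c_2(\Lambda)=F_1(C_5*\Lambda).$$

So $c_2$ vanishes on suspensions, and $\Delta c_2(\Lambda,e')=c_2(C_5*\operatorname{lk}_\Lambda e')$ depends only on the link of $e'$. By induction $c_2=\lambda\kappa$. Then $F_1+4\lambda\kappa$ has zero increments and vanishes on suspensions, so it is zero.

Finally, sharing the term of each nonempty simplex among its vertices writes $\kappa-1$ as $\delta g_2$ with $g_2$ even. Hence $F^+$ is a constant plus $\delta$ of an even function. ∎

To apply this lemma we need a function on spheres, whereas a mesh field is given only on $M$.

**Lemma A.5** *Let $H$ be local on $M$ and independent of markings. For large $m$ there is a function $F$ on oriented $n$-spheres that satisfies (3) with the same $c$ and $h$ as $H\circ\operatorname{sd}^m$.*

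*Proof.* If $M$ is a sphere, take $F=H\circ\operatorname{sd}^m$. Otherwise $n\ge2$.

Let $K$ be an oriented $n$-sphere and $T=\operatorname{sd}^mK$. The vertices of a facet of $\operatorname{sd}K$ are ordered by the dimensions of the simplices they represent. Call the facet a *chamber* if this order is positive. Let $\tilde C$ be the concentric half-size copy of a chamber $C$. Choose an ordered facet $\phi_C$ of $T$ containing the barycenter of $C$, making the same choice in all chambers of all spheres under the order-preserving affine maps. For large $m$, $N_{2r+1}(\phi_C)$ lies in the interior of $\tilde C$.

Fix a mesh of $M$ with an ordered facet. Let $T^C$ be its connected sum with $T$ along $\phi_C$, the order being chosen so that orientations match in the oriented setting. This is a mesh of $M$. Put $F(K)=H(T^C)$.

We check that the choice of $C$ does not matter. Let $C'\ne C$ be another chamber. By the disc theorem, some PL homeomorphism $\chi$ of $|K|$ exchanges the disjoint balls $\tilde C$ and $\tilde C'$ by the order-preserving affine maps. Put $T_1=\chi(T)$. The triangulations $T$ and $T_1$ have the same simplices inside these two balls. Take a common subdivision $U$ of $T$ and $T_1$, and extend it over the attached summand. Lemma A.1 gives

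$$H(T_1^C)-H(T^C)={\sum_{\sigma\in T}}'\Phi(\sigma;T,U)-{\sum_{\sigma\in T_1}}'\Phi(\sigma;T_1,U),$$

where the sums run over those $\sigma$ for which $N_r(\sigma)$ misses both $\phi_C$ and $\phi_{C'}$. All other terms cancel in pairs, since their pictures lie where the two meshes coincide.

The right side is symmetric in $C$ and $C'$, so it also equals $H(T_1^{C'})-H(T^{C'})$. But $\chi$ induces isomorphisms $T^{C'}\cong T_1^C$ and $T^C\cong T_1^{C'}$. Thus $H(T^{C'})-H(T^C)$ equals its own negative, and $F$ is well defined.

To compute $\Delta F(K,e)$, choose $C$ in a facet of $K$ that does not contain $e$, and use the same chamber for $K_e$. Repeat the proof of Lemma A.2 with the summand attached at $\phi_C$. The triangulations $T$ and $T'$ coincide on this facet, so all terms affected by the summand cancel in (5).

None of these comes from a near simplex. Indeed, the barycenter of $C$ has coordinates at least $10\varepsilon$ at all vertices of the facet. So if $N_r(\sigma)$ meets $\phi_C$, then $O(\sigma)$ lies in the interior of the facet and misses $\Gamma$. The near terms therefore group into the same $c$ and $h$. ∎

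### A.5 The Chern–Simons Terms

In this subsection $M$ is oriented, $n=4k-1$, $p\in\mathcal P$ and $f=f_p$.

**Lemma A.6** *There is a function $\eta_p$ on the marked meshes of $M$, linear in $p$, such that*

- *$\eta_p$ on $M$ and $f_p$ on $S^n$ together form a local function of range 2. In particular, $\eta_p-f_p$ is constant when $M=S^n$;*
- *$\eta_p$ is independent of markings if and only if $p\in\mathcal P(M)$.*

*Proof.* Consider oriented $(n+1)$-complexes that are combinatorial manifolds except possibly at designated cone points. For a closed one $X$, let $S(X)$ be the sum of $f(\operatorname{lk}v)$ over the vertices that are not designated.

*A gluing formula.* Suppose $W_1,W_2,W_3$ have the same oriented boundary $K$, meet pairwise exactly in $K$, and have their cone points in the interior. We claim that, with indices modulo 3,

$$\sum_iS(W_i\cup-W_{i+1})=0.$$

Interior vertices cancel in pairs. For $v\in K$, let $B_i$ be the ball $\operatorname{lk}_{W_i}v$, and form

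$$\Theta(v)=\bigcup_i y_i*(B_i\cup-B_{i+1})$$

with new vertices $y_i$. Two of these cones meet in a boundary ball, and the third caps their union. So $\Theta(v)$ is an $(n+1)$-sphere.

In $\Theta(v)$ the link of $y_i$ is $B_i\cup-B_{i+1}$, and the link of an interior vertex of $B_i$ is a suspension. The link of $w\in\operatorname{lk}_Kv$ is $-\Theta(v,w)$, where $\Theta(v,w)$ is built in the same way from the balls $\operatorname{lk}_{B_i}w$. Since $\delta f(\Theta(v))=0$,

$$\sum_if(B_i\cup-B_{i+1})=\sum_{w\in\operatorname{lk}_Kv}f(\Theta(v,w)).$$

Summing over $v$ and using $\Theta(w,v)=-\Theta(v,w)$ proves the claim.

*Definition of $\eta_p$.* Fix a marked mesh $K_0$. For a marked mesh $K$, choose a triangulation $W$ of $M\times[0,1]$ with $K_0$ at the bottom and $K$ at the top. One exists: put a common subdivision at the middle level, and cone the product cells in order of increasing dimension. Let $\hat W$ be $W$ with a cone attached at each end. Designate the two apexes, and orient $\hat W$ so that the top apex $u$ has link $K$. Put

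$$\eta_p(K)=-S(\hat W).$$

Let $W_1$ and $W_2$ be such cylinders for two markings $\mu_1,\mu_2$ of the same complex $K$. Suppose that the boundary is an induced subcomplex of one of them, so that they can be glued simplicially along it. The gluing formula, with the two cones as third piece, gives

$$S(\hat W_1)-S(\hat W_2)=p(W_1\cup-W_2).$$

Up to orientation, $W_1\cup-W_2$ is the mapping torus of $\mu_2\mu_1^{-1}$. For isotopic markings it is $M\times S^1$, which bounds, so the right side vanishes. Every marking has a cylinder with induced boundary, obtained by starring all simplices not in the boundary. Comparison with such a cylinder shows that $\eta_p$ is well defined. The same identity proves the second assertion of the lemma.

*Locality.* Subdivide $\hat W$ at the triangle $u*e$. The result is the capped cylinder of $W\cup(z*\operatorname{st}_Ke)$. This cylinder is $W$ with a ball attached along a boundary ball, and its top is $K_e$ with the inherited marking. Apply the gluing formula to the part of $\hat W$ below $K$ and the two versions of the top cone. We obtain

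$$\Delta\eta_p(K,e)=-S(Q),\qquad Q=(\Sigma K)_{u*e},$$

where $u$ is one pole of $\Sigma K$ and both poles are designated.

In $Q$, the vertex $z$ and the vertices of $K$ outside $\operatorname{st}e$ have symmetric links. The links of the vertices of $\operatorname{st}e$ are determined by the 2-view of $e$. So $S(Q)$ is a function of that view.

If $K$ is a sphere, then so is $Q$, and its poles have links $K_e$ and $-K$. The equation $\delta f(Q)=0$ then reads $\Delta f(K,e)=-S(Q)$, which is the same rule. This last step adapts Proposition 3.1 of GAIFULLIN (2004). ∎

**Lemma A.7** *If $\eta_p$ is Gibbs, then $p=0$.*

*Proof.* By Lemmas A.3 and A.6, $f$ is Gibbs on spheres.

Let $G$ be any Gibbs function of range $R$ on $n$-spheres. For $m$ large in terms of $n$ and $R$, each $N_R(v)$ in $\operatorname{sd}^mK$ has diameter less than $1/(n+1)$. It then lies in the open star of every vertex of $K$ at which the barycentric coordinate of $v$ is largest. Sharing the term of $v$ equally among those vertices gives $G\circ\operatorname{sd}^m=\mathrm{const}+\delta g$ for some $g$. Taking odd parts,

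$$G^-\circ\operatorname{sd}^m=\delta(g^-).\tag{7}$$

Now let $X$ be a closed oriented combinatorial $(n+1)$-manifold. In $\operatorname{sd}X$, an original vertex $v$ has link $\operatorname{sd}\operatorname{lk}v$. The barycenter of a simplex $\sigma$ of positive dimension has link $\operatorname{sd}\partial\sigma*\operatorname{sd}\operatorname{lk}\sigma$. Transposing two vertices of $\sigma$ shows that this link is symmetric, and it remains so under further barycentric subdivision. Therefore

$$p(X)=\delta f(\operatorname{sd}^mX)=\sum_{v\in X}f(\operatorname{sd}^m\operatorname{lk}v).\tag{8}$$

Taking $G=f$ in (7) and using (1), we get $p(X)=0$ for all $X$. ∎

### A.6 Proof of Theorems 3.1 and 3.2

In the cases covered by Theorem 3.1, read $p=0$ and $\eta_p=f_p=0$ throughout.

A Gibbs field of range $R$ is Markov of range $2R$. The argument at the end of A.1 applies with intensities, both to an insertion and to a change of intensity. For $p\in\mathcal P(M)$, Lemma A.6 shows that $e^{-\eta_p}$ is a Markov mesh field. So every field of the form in Theorem 3.2 is Markov.

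Conversely, let $P$ be Markov of range $r$. Fix a reference intensity $o$, and put $H(K)=-\log P(K,o)$, where all vertices have intensity $o$.

For a set $B$ of vertices, let $x^B$ equal $x$ on $B$ and $o$ elsewhere. Apply (2) to $B\mapsto\log P(K,x^B)$. By the first Markov condition, $\log P(K,x)+H(K)$ is a sum of functions of the $r$-views of the vertices. By the second, $H$ is local of range $r$. It remains to decompose $H$.

Take $m$ large and put $H'=H\circ\operatorname{sd}^m$. By Lemma A.1, $H-H'$ is Gibbs of range $r+1$. By Lemmas A.2 and A.5, $H'$ on $M$ and a function $F$ on $S^n$ satisfy (3) with the same $c$ and $h$. Lemma A.4 gives

$$F=\mathrm{const}+\delta g+f_p.$$

If $n\not\equiv3\pmod4$, then $p=0$ because $\mathcal P=0$. In the unoriented setting $h$ ignores orientation, so $p=0$ and $g$ is even.

Consider the function equal to $H'-\delta g-\eta_p$ on $M$, and to $F-\delta g-f_p$ on a separate copy of $S^n$. It is local of range 2, by (3), (6) and Lemma A.6. It is constant on $S^n$, so by Lemma A.3 it is Gibbs of range 3 on $M$. Since $\delta g$ is Gibbs of range 1, we conclude that

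$$H-\eta_p\ \text{ is Gibbs of range }\ \max(r+1,3)\le r+2.$$

Both $H$ and $H-\eta_p$ are independent of markings. Hence so is $\eta_p$, and $p\in\mathcal P(M)$ by Lemma A.6. This gives the required factorization of $P$.

Finally, if $p$ and $p'$ both give factorizations of $P$, then $\eta_{p-p'}$ is Gibbs, and $p=p'$ by Lemma A.7. In particular, $P$ is Gibbs if and only if $p=0$. Q.E.D.
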